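# SMOOTHING SAMC WITHOUT TRUNCATION: AN EXACT CONDITION FOR CONVERGENCE AND APPLICATIONS TO HEAVY-TAILED TARGETS

Claude

*Autonomous unpublished manuscript*

Liang [*Ann. Statist.* **37** (2009) 2626–2654] proved that smoothing stochastic approximation Monte Carlo (SSAMC) converges if the samples and weights stay in compact sets, the gain is close to $1/t$ and the smoothing fades out. We determine exactly which decreasing gains give convergence when nothing is truncated. The result covers compact spaces, and random walk samplers on $\mathbb R^d$ with an energy partition and arbitrary tails. Convergence has probability one if $\gamma_t\log t\to0$ and $\sum_tP(\gamma_t\sigma>\epsilon)<\infty$ for all $\epsilon>0$, where $\sigma$ is a return time of the ordinary Metropolis–Hastings chain. Otherwise it has probability zero. For a Student target with $\alpha$ degrees of freedom and a Gaussian proposal, the condition is $\sum_t\gamma_t^{1+\alpha/2}<\infty$. For proposals such as the Gaussian, the smoothing need not fade out.

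*Key words and phrases.* Heavy tails, Markov chain Monte Carlo, smoothing, stochastic approximation, Wang–Landau algorithm.

**1. Introduction.** A Metropolis–Hastings (MH) chain can remain near one mode of its target for a very long time. The Wang–Landau algorithm [Wang and Landau (2001)] and stochastic approximation Monte Carlo (SAMC) [Liang, Liu and Carroll (2007)] counter this by penalizing regions already visited. Let $f\propto\psi$ be the target density on $\mathcal X$. Let $E_1,\dots,E_m$, $m\ge2$, be a partition with $\omega_i=\int_{E_i}\psi>0$, and write $J(x)=i$ for $x\in E_i$. Fix a positive probability vector $\pi$. The trial density

$$f_\theta(x)\propto\psi(x)e^{-\theta_{J(x)}}$$

gives mass $\pi_i$ to every $E_i$ exactly when $\theta$ equals $\theta^*$ up to an additive constant, where $\theta_i^*=\log(\omega_i/\pi_i)$.

The SSAMC algorithm of Liang (2009) learns $\theta^*$ from kernel-smoothed visiting frequencies. Theorem A.1 of that paper proves almost sure convergence when:

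- $\mathcal X$ is compact and the weights remain in a compact set;
- the bandwidth decays as a power of the gain $\gamma_t$;
- the gain satisfies, among other conditions, $\sum\gamma_t^\zeta<\infty$ for every $\zeta>1$.

The restriction on the weights is an assumption about the run, since shifting $\theta$ by a constant vector cannot reduce its spread.

Later work relaxed some of these conditions. Fort et al. (2015, 2017) proved convergence of untruncated Wang–Landau algorithms for square-summable gains, with a target bounded away from $0$ and $\infty$ and a symmetric proposal bounded away from $0$. Unbounded spaces have been treated through truncation and drift conditions, either geometric [Andrieu, Moulines and Priouret (2005), Song, Wu and Liang (2014)] or polynomial [Atchadé and Fort (2012)]. These results give sufficient conditions.

We give a condition that is necessary and sufficient for each individual target. It involves no truncation, drift condition or mixing rate. It says that the algorithm converges unless single sojourns in one subregion keep displacing the weights by a fixed amount.

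Section 2 describes the algorithm and the result. Section 3 illustrates the role of the proposal when smoothing persists. Section 4 treats heavy tails, and Section 5 discusses the method. The formal theorem and the proofs are in the Appendix.

**2. Smoothing-SAMC without truncation.** Let $P_\theta$ be the MH kernel with target $f_\theta$ and proposal density $q$. Fix an integer $\kappa\ge1$, an $m\times m$ smoothing matrix $S$, and initial values $x_0,\theta_0$.

SSAMC ALGORITHM.

(a) (*Sampling*) Continue the chain for $\kappa$ steps with kernel $P_{\theta_t}$. Let $\mathbf e_t$ count the visits of these samples to the subregions.

(b) (*Smoothing and weight updating*) Set

$$\theta_{t+1}=\theta_t+\gamma_{t+1}\{S(\mathbf e_t/\kappa-\pi)+\eta_t\}.\tag{1}$$

The bias $\eta_t$ may depend on all samples drawn so far, but $\|\eta_t\|$ is bounded by a deterministic sequence tending to $0$. Liang's algorithm has $S=I$ and $\eta_t$ of the order of the bandwidth. We use the following conditions.

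(A$_1$) The gains are positive and nonincreasing, $\gamma_t\to0$ and $\sum\gamma_t=\infty$.

(A$_2$) The function $\psi$ is integrable, and is bounded away from $0$ and $\infty$ on compact sets. The density $q$ is bounded, and one of the following holds.

- (a) $\mathcal X$ is a compact metric space, possibly finite, with a finite reference measure of full support. For some $\epsilon_1>0$, $q$ is bounded away from $0$ on pairs at distance at most $\epsilon_1$. Any two points are joined by a finite chain of steps shorter than $\epsilon_1$.
- (b) $\mathcal X=\mathbb R^d$, $q(x,y)=q_0(\|x-y\|)$ with $q_0$ nonincreasing, and $E_1,\dots,E_{m-1}$ are bounded.

Case (b) includes the usual partition by levels of $-\log\psi$, for any continuous positive density vanishing at infinity. Call the proposal *wide* if it is bounded away from $0$ on compact subsets of $\mathcal X\times\mathcal X$, and *narrow* otherwise. Gaussian proposals are wide.

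(A$_3$) If the proposal is narrow, then $S=I$. If it is wide, then one of the following holds.

- (a) $S$ is symmetric and positive definite.
- (b) $\pi$ is uniform and $S=D^{-1}K$. Here $K$ is symmetric and positive definite, and $D$ is the diagonal matrix of its row sums, assumed positive.

Under (A$_3$)(b) we have $S\pi=\pi$. Thus (1) is Liang's Nadaraya–Watson update with a *fixed* bandwidth, for a positive definite kernel such as the Gaussian.

Under (A$_2$)(a), put $C=\mathcal X$. Under (A$_2$)(b), let $\mathbb B_r$ be the closed ball of radius $r$ about the origin. Choose $r$ so that $\mathbb B_r$ contains $x_0,E_1,\dots,E_{m-1}$ and, for a narrow proposal, $q_0(r)=0$. Put $C=\mathbb B_{5r}$.

Let $\sigma\ge1$ be the first return time to $C$ of the ordinary MH chain $P_0$, started from $f(\cdot\mid C)$. Theorem A.1 below states that $\theta_t\to\theta^*$ almost surely, up to additive constants, if and only if

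$$\gamma_t\log t\to0\qquad\text{and}\qquad\sum_{t}P(\gamma_t\sigma>\epsilon)<\infty\quad\text{for every }\epsilon>0.\tag{2}$$

In particular, (2) does not depend on the choice of $r$. Two consequences bear on the choice of gain.

- If $\sigma$ has an exponential moment, (2) reduces to $\gamma_t\log t\to0$. This includes the compact case, where $\sigma=1$.
- For $\gamma_t\asymp t^{-a}$ with $0<a\le1$, (2) holds exactly when $E\sigma^{1/a}<\infty$. Kac's formula gives $E\sigma=1/f(C)$, so $a=1$ works for every target in (A$_2$).

Liang's gains satisfy (2) in the compact case. In that case boundedness of $q$ is used only to prove stability of the weights, which Liang assumes. Our proof therefore also recovers his Theorem A.1.

**3. An illustrative example.** Persistent smoothing can fail for a narrow proposal, so the distinction in (A$_3$) is needed. Take $\mathcal X=[0,4]$, $\psi=1$, $\kappa=1$, $\eta_t=0$ and $\gamma_t=t^{-2/3}$. From left to right, let the four unit intervals be $E_2,E_1,E_3,E_4$. Propose uniformly on $[x-\frac12,x+\frac12]\cap\mathcal X$, and use (A$_3$)(b) with $K_{ij}=e^{-\delta(i-j)^2}$. As $\delta\to0$,

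$$S_{12}=\tfrac14(1+\tfrac52\delta)+O(\delta^2),\qquad S_{22}=\tfrac14(1+\tfrac32\delta)+O(\delta^2).$$

For small $\delta$, a visit to $E_2$ therefore penalizes its only neighbor $E_1$ more than $E_2$ itself. While the chain stays in $E_2$, the difference $\theta_{t1}-\theta_{t2}$ grows like $t^{1/3}$. The exit probabilities are then summable, and each is at most $1/2$. A chain started in $E_2$ stays there forever with positive probability, although (2) holds.

**4. Heavy-tailed targets.** For polynomial tails, condition (2) is explicit.

COROLLARY 1. *Assume* (A$_1$), (A$_2$)(b) *and* (A$_3$). *Suppose that $\psi(x)\asymp(1+\|x\|)^{-d-\alpha}$ for some $\alpha>0$ and that the proposal has finite variance. Then SSAMC converges to $\theta^*$, up to additive constants, with probability one if $\sum\gamma_t^{1+\alpha/2}<\infty$, and with probability zero otherwise.*

For a Cauchy target, the gain $t^{-a}$ works exactly when $2/3<a\le1$. Square summability is thus insufficient when $\alpha<2$ and unnecessary when $\alpha>2$. Liang's requirement that $\sum\gamma_t^\zeta<\infty$ for all $\zeta>1$ is precisely what is needed to handle every $\alpha$ at once.

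**5. Discussion.** The main contribution is the exact criterion (2), which holds for irregular gains and irregular tails. Two consequences of reversibility make it exact. Excursion tails are mixtures of exponentials, so one long excursion controls the relevant large deviations. In addition, changing the weights alters those tails only by constant factors and a change of scale. A second contribution is convergence of the untruncated algorithm under smoothing of fixed width.

Several tools are classical.

- The comparison with an ordinary differential equation follows Kushner and Clark (1978). For bounded martingale noise, the sufficiency of $\sum e^{-\epsilon/\gamma_t}<\infty$ is well known [Benaïm (1999), Kushner and Yin (2003)].
- Lemma A.1 combines truncation in the manner of Fuk and Nagaev (1971) with the complete monotonicity of reversible hitting times [Keilson (1979)].
- Joint Lyapunov functions for state and parameter were developed by Andrieu, Tadić and Vihola (2015). Quadratic forms in the inverse smoothing kernel occur in metadynamics [Bussi, Laio and Parrinello (2006)].
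- Corollary 1 uses a weak Poincaré inequality [Röckner and Wang (2001)]. Its exponent $\alpha/2$ is the polynomial rate studied by Jarner and Roberts (2007).

We do not treat partitions with several unbounded subregions, and we do not obtain convergence rates.

## APPENDIX: THEORETICAL RESULTS ON SSAMC

Section A.1 states the theorem and fixes notation. Section A.2 proves a general martingale lemma. Sections A.3 and A.4 concern excursions and stability. Sections A.5 and A.6 prove the theorem and the corollary.

**A.1. A convergence theorem for SSAMC.**

THEOREM A.1. *Assume* (A$_1$)–(A$_3$).

(i) *If* (2) *holds, then almost surely $\theta_{ti}-\theta_{tj}\to\theta_i^*-\theta_j^*$ for all $i,j$.*

(ii) *If* (2) *fails, then almost surely at least one difference $\theta_{ti}-\theta_{tj}$ has no finite limit.*

*Notation.* We regard weights modulo constant vectors, with norm $\operatorname{osc}\theta=\max_i\theta_i-\min_i\theta_i$. The letters $B$ and $c$ denote positive constants depending only on the ingredients of the algorithm. Further dependence is shown by subscripts. The density of accepted moves is

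$$s_\theta(x,y)=\min\{q(x,y),\ e^{\theta_{J(x)}-\theta_{J(y)}}\psi(y)q(y,x)/\psi(x)\}.$$

Changing $\theta$ to $\theta'$ changes this density by a factor of at most $e^{\operatorname{osc}(\theta-\theta')}$.

There is an integer $l_0$ with the following property.

(P) From any $x\in C$, a sequence of $l_0$ accepted moves of $P_0$ within $C$ reaches any $y\in C$ with density at least $c$.

Indeed, $s_0\ge c$ on pairs in $C$ at distance less than some $\epsilon_1$. The convolution powers on $C$ of the indicator of these pairs are lower semicontinuous. Their positivity sets increase to $C\times C$, and compactness gives (P).

Let $X_n$ be the state after $n$ MH steps and $\mathcal F_n$ the history up to that time. Put

$$\vartheta_n=\theta_{\lfloor n/\kappa\rfloor},\qquad g_n=\gamma_{\lceil n/\kappa\rceil}/\kappa,\qquad H_j=S(e_j-\pi),\qquad H(x)=H_{J(x)},$$

where $e_j$ is the $j$th unit vector. Given $\mathcal F_n$, the next state has law $P_{\vartheta_n}(X_n,\cdot)$. By (1), $\operatorname{osc}(\vartheta_{n+1}-\vartheta_n)\le Bg_n$ and

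$$\vartheta_{n'}-\vartheta_n=\sum_{j=n}^{n'-1}g_jH(X_j)+O(g_n)+o(1)\sum_{j=n}^{n'-1}g_j,\tag{3}$$

where $o(1)\to0$ uniformly as $n\to\infty$.

A *frozen chain* uses a fixed kernel $P_\theta$. The $M$ steps following time $n$ can be coupled with the frozen chain at $\vartheta_n$, with failure probability at most $BM^2g_n$.

*The mean field.* Put $u=\theta-\theta^*$ and $\bar H(\theta)=f_\theta(H)$. Define

$$v(\theta)^2=\min_{a\in\mathbb R}(u-a\mathbf 1)^TM_0(u-a\mathbf 1).$$

For symmetric positive definite $S$, take $M_0=S^{-1}$ and $d_j=1$. Under (A$_3$)(b), take $M_0=DK^{-1}D$ and $d_j=D_{jj}$, so that $M_0\mathbf 1=D\mathbf 1$. In both cases $v\asymp\operatorname{osc}u$, and direct calculation gives

$$\nabla(v^2/2)\cdot H_j=d_j(u_j-\bar u),\qquad \bar u=\frac{\sum_id_i\pi_iu_i}{\sum_id_i\pi_i}.\tag{4}$$

Normalize so that $\bar u=0$. Since $f_\theta(E_j)\propto\pi_je^{-u_j}$,

$$\nabla(v^2/2)\cdot\bar H(\theta)=\frac{\sum_jd_j\pi_ju_j(e^{-u_j}-1)}{\sum_j\pi_je^{-u_j}}<0\qquad\text{if }u\ne0.\tag{5}$$

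Identity (4) also shows that $\pi$ is the only probability vector $p$ for which $\sum_jp_jH_j$ is a constant vector.

**A.2. A general lemma on weighted martingale sums.**

LEMMA A.1. *Let $\Gamma(s)=\int_{(0,\infty)}e^{-\rho s}\mu(d\rho)$, where $\mu$ is finite and $\int\rho^{-1}\mu(d\rho)<\infty$. Let $(\mathcal G_n)$ be a filtration and let $\xi_n$ be $\mathcal G_{n+1}$-measurable, with*

$$E(\xi_n\mid\mathcal G_n)=0,\qquad P(|\xi_n|>s\mid\mathcal G_n)\le\Gamma(s).$$

*Suppose that $\sum_n\{e^{-\epsilon/g_n}+\Gamma(\epsilon/g_n)\}<\infty$ for every $\epsilon>0$. Then almost surely $\sum_{j=n}^{n'}g_j\xi_j\to0$ as $n\to\infty$, uniformly over $n'$ with $\sum_{j=n}^{n'}g_j\le2$.*

PROOF. Cut the late indices into consecutive blocks $I_b$ on which $\sum g_n\in[1,2]$. It suffices to control partial sums within blocks. Fix $\epsilon>0$, put $L_n=\epsilon/g_n$, and choose $\lambda_0>0$ so that

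$$\int\min(1,2\lambda_0/\rho)\,\rho^{-1}\mu(d\rho)\le\epsilon.$$

Set $\varphi_b=\max_{n\in I_b}\{L_n\Gamma(L_n)+e^{-\lambda_0L_n}\}$. We claim that $\sum_b\varphi_b<\infty$.

The exponential terms are summable by hypothesis. For the other terms, let $L^-$ and $L^+$ be the extreme values of $L_n$ in a block. If $L^+\le2L^-$, the block has at least $L^-/\epsilon$ indices, so

$$\max_{I_b}L_n\Gamma(L_n)\le2\epsilon\sum_{I_b}\Gamma(L_n/2).$$

If $L^+>2L^-$, this maximum is at most $2\int_{L^-/2}^{L^+}\Gamma$. The intervals arising from blocks of this second kind cover each point at most twice, and $\Gamma$ is integrable. The claim follows.

Let $\xi_n'$ be $\xi_n$ clipped at $\pm L_n$. By Borel–Cantelli, $\xi_n'=\xi_n$ eventually. Also $|E(\xi_n'\mid\mathcal G_n)|\le\int_{L_n}^\infty\Gamma\to0$.

For $n$ in a late block, put $\Lambda_b=\frac14\log(1/\varphi_b)$ and $\lambda=\Lambda_b/L_n\le\lambda_0$. Then

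$$E(e^{\pm\lambda\xi_n'}\mid\mathcal G_n)\le1+\lambda|E(\xi_n'\mid\mathcal G_n)|+\lambda\int_0^{L_n}(e^{\lambda s}-1)\Gamma(s)\,ds.$$

Split the mixture defining $\Gamma$ at $\rho=2\lambda$. The part $\rho\ge2\lambda$ contributes at most

$$\int_{\rho\ge2\lambda}\frac{\lambda}{\rho(\rho-\lambda)}\,\mu(d\rho)\le\epsilon$$

to the last integral. The other part contributes at most

$$L_ne^{\lambda L_n}\mu((0,2\lambda))\le L_ne^{3\lambda L_n}\Gamma(L_n)\le\varphi_b^{1/4}.$$

In late blocks, therefore, $E(e^{\pm\lambda\xi_n'}\mid\mathcal G_n)\le e^{3\epsilon\lambda}$. Hence the processes

$$\exp\Big\{(\Lambda_b/\epsilon)\sum g_n(\pm\xi_n'-3\epsilon)\Big\}$$

are supermartingales within the block. By the maximal inequality, some partial sum of $g_n\xi_n'$ exceeds $10\epsilon$ in absolute value with probability at most $2e^{-4\Lambda_b}=2\varphi_b$. Apply Borel–Cantelli and let $\epsilon\downarrow0$. □

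**A.3. Excursions from $C$.** Suppose first that (A$_2$)(b) holds. Inner products are taken in $L^2(C^c,\psi)$. For $y\notin C$, put

$$k_\theta(y)=P_\theta(y,C),\qquad k(y)=P_\theta(y,C\cap E_m).$$

The function $k$ does not depend on $\theta$, because $C^c\subset E_m$. Let $Q_\theta$ be the restriction of $P_\theta$ to $C^c$, and put $Q=Q_\theta+(k_\theta-k)I$. This is a self-adjoint sub-Markov kernel that does not depend on $\theta$. It satisfies $Q_\theta\le Q$ and $Q1=1-k$. Define

$$G(s)=\langle k,e^{-s(I-Q)}1\rangle,\qquad G_\theta(s)=\langle k_\theta,e^{-s(I-Q_\theta)}1\rangle,\qquad\bar G(s)=e^{-s}+G(s).$$

By the spectral theorem, $\bar G$ has the form of $\Gamma$ in Lemma A.1. Under (A$_2$)(a), put $G=0$.

LEMMA A.2. *Under* (A$_2$)(b), *we have $k\le k_\theta\le Be^{\operatorname{osc}\theta}k$. Moreover, for some $l_1$ and all $x\in C$,*

$$s_0(x,y)\,dy\le\nu(dy):=B\sum_{j=0}^{l_1}\nu_0Q^j(dy)\quad\text{on }C^c,\qquad\text{where }\nu_0(dy)=k(y)\psi(y)\,dy.$$

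PROOF. For $y\notin C$, the ball of radius $r$ centered at $3ry/\|y\|$ lies in $C\cap E_m$. Each of its points is closer to $y$ than every point of $\mathbb B_r$. Since $q_0$ is nonincreasing and the values of $\psi$ on $C$ are comparable, the first assertion follows.

Let $\ell$ be Lebesgue measure on $\mathbb B_{10r}\setminus C$. For $\|y\|>10r$, the same argument with the center $8ry/\|y\|$ gives $s_0(x,y)\le B\int s_0(z,y)\ell(dz)$. As $q$ is bounded, we obtain $s_0(x,y)\,dy\le B(\ell+\ell Q)(dy)$ on $C^c$.

Finally, $k$ is bounded below on a thin shell around $C$. A bounded number of short outward moves from this shell covers $\mathbb B_{10r}\setminus C$ with density bounded below. Thus $\ell\le B\sum_{j<l_1}\nu_0Q^j$ for some $l_1$. □

Let $\sigma_\theta$ be the return time to $C$ of the frozen chain started from $f_\theta(\cdot\mid C)$.

LEMMA A.3. *For each fixed $\theta$, condition* (2) *is equivalent to each of the following:*

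$$\sum_n\bar G(\epsilon/g_n)<\infty\quad\text{for all }\epsilon>0;\tag{6}$$

$$\sum_n\{e^{-\epsilon/g_n}+P(\sigma_\theta>\epsilon/g_n)\}<\infty\quad\text{for all }\epsilon>0.\tag{7}$$

PROOF. For nonincreasing gains, $\gamma_t\log t\to0$ is equivalent to $\sum_te^{-\epsilon/\gamma_t}<\infty$ for all $\epsilon>0$. So (2) is (7) at $\theta=0$, and the compact case is settled.

Under (A$_2$)(b), reversibility gives $G_\theta(s)=c_\theta P(\sigma_\theta>N_s+1)$, where $N_s$ is an independent Poisson variable of mean $s$. Hence

$$\tfrac12P(\sigma_\theta>2s+1)\le G_\theta(s)/c_\theta\le P(\sigma_\theta>s/2)+e^{-s/8}.$$

It remains to compare $G_\theta$ with $G$. Choose an integer $N$ with $k_\theta\le Nk$. We show that

$$G(2Ns)/(2N)\le G_\theta(s)\le NG(s).\tag{8}$$

Let $Y$ be the reversible continuous-time process on $C^c$ with jump rates $s_0$. Write $\mathbb E$ for integration over its paths, with initial measure $\psi(y)\,dy$. Put

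$$\Phi_a(s)=\mathbb E\exp\Big\{-a\int_0^sk(Y_t)\,dt\Big\}.$$

These functions are decreasing and convex. The Feynman–Kac formula gives $G=-\Phi_1'$ and $-\Phi_N'/N\le G_\theta\le NG$.

Put $A_j=\int_{(j-1)s}^{js}k(Y_t)\,dt$. The arithmetic–geometric mean inequality and stationarity give

$$\begin{aligned}
Ns\,G(2Ns)&\le\Phi_1(Ns)-\Phi_1(2Ns)\\
&=\mathbb E\big[e^{-\sum_{j\le N}A_j}\big(1-e^{-\sum_{N<i\le2N}A_i}\big)\big]\\
&\le\frac1N\sum_{j=1}^N\mathbb E\big[e^{-NA_j}\big(1-e^{-N\sum_{j<i\le j+2N}A_i}\big)\big]\\
&=\Phi_N(s)-\Phi_N((2N+1)s)\le-2Ns\,\Phi_N'(s).
\end{aligned}$$

This proves (8). □

Call $n$ a *visit* if $X_n\in C$. The next lemma controls excursions however large the weights become.

LEMMA A.4. *There are $\beta>0$, $n_0$ and a function $V$ with $1\le V(x,\theta)\le e^{\operatorname{osc}\theta}$ that have the following property. Put $V_n=V(X_n,\vartheta_n)$. If $n$ is a visit and $n+T_1$ is the next one, then*

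$$P(T_1>s\mid\mathcal F_n)\le BV_n\bar G(s/4),\tag{9}$$

$$E(V_{n+T_1}\mid\mathcal F_n)\le(1-\beta)V_n+B\qquad\text{for }n\ge n_0.\tag{10}$$

*Both bounds also hold for every frozen chain. Except for wide proposals on $\mathbb R^d$, one may take $V=1$.*

PROOF. The compact case is trivial. Under (A$_2$)(b), write $x=X_n$, $\theta=\vartheta_n$ and $\Delta(x)=(\theta_{J(x)}-\theta_m)^+$. For $y\notin C$ we have $s_\theta(x,y)\le e^{\Delta(x)}s_0(x,y)$. Every later kernel is dominated by $Q$ on $C^c$. By Lemma A.2, for integers $j\ge1$,

$$P(T_1>j\mid\mathcal F_n)\le Be^{\Delta(x)}\langle k,Q^{j-1}1\rangle\le2Be^{\Delta(x)}G((j-1)/2).\tag{11}$$

The last step uses $P(N_{(j-1)/2}\le j-1)\ge1/2$. With a narrow proposal, only points of $E_m$ can leave $C$, so $V=1$ suffices.

For a wide proposal, let $a>0$ be a constant chosen below and set

$$\log V(x,\theta)=\operatorname{Leb}\Big([\theta_m,\theta_{J(x)}]\setminus\bigcup_i[\theta_i,\theta_i+a]\Big).$$

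The first interval is empty if $\theta_{J(x)}<\theta_m$. Then $\log V$ is Lipschitz in $\theta$, and $e^{\Delta-ma}\le V\le e^\Delta$. So (11) gives (9).

To prove (10), first consider the event $X_{n+1}\in C$. A move to a subregion of lower or equal weight cannot increase $V$. A move that increases the weight by $w>0$ has density at most $Be^{-w}$, and multiplies $V$ by at most $e^{(w-a)^+}$. If $V>1$, the chain moves to $C\cap E_m$, where $V=1$, with probability at least $4\beta$. Here $\beta>0$ does not depend on $a$. Thus, for large $a$,

$$E\{V(X_{n+1},\theta);X_{n+1}\in C\mid\mathcal F_n\}\le(1-4\beta+Be^{-a})V_n+1\le(1-3\beta)V_n+1.$$

Replacing $\theta$ by $\vartheta_{n+1}$ costs a factor $e^{Bg_n}$.

Now consider a return from $y\notin C$ to $z\in C$ under arbitrary weights $\theta'$. We have

$$s_{\theta'}(y,z)V(z,\theta')\le s_{\theta'}(y,z)+q(y,z)\psi(z)/\psi(y).$$

Put $\phi(y)=\int_Cq(y,z)\,dz/\psi(y)$ and $\phi^*=\sum_{j\ge0}Q^j\phi$. Summing over the time of return gives

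$$E(V_{n+T_1};T_1>1\mid\mathcal F_n)\le B+B\int_{C^c}s_\theta(x,y)\phi^*(y)\,dy.$$

Since $\sum_jQ^jk\le1$, self-adjointness gives $\nu_0(\phi^*)\le\langle1,\phi\rangle\le\operatorname{Leb}(C)$. As $Q\phi^*\le\phi^*$, also $\nu(\phi^*)<\infty$. Moreover,

$$s_\theta(x,y)\le s_0(x,y)\min\{e^{\Delta(x)},B(1+1/\psi(y))\}.$$

By Lemma A.2 and dominated convergence, the last integral is $o(e^{\Delta(x)})$ as $\Delta(x)\to\infty$, uniformly in $x$. The excursions therefore contribute at most $\beta V_n+B$. Adding the two contributions proves (10). □

In particular, there are infinitely many visits almost surely. Fix $l\ge1/\beta$. A *window* runs from a visit $n\ge n_0$ up to, but excluding, the $l$th subsequent visit. Its length $T$ is at least $l$. Iterating Lemma A.4 gives, with $B$ independent of $l$,

$$\begin{gathered}
P(T>s\mid\mathcal F_n)\le BlV_n\bar G(s/(4l)),\\
E(T\mid\mathcal F_n)\le B(V_n+l),\qquad E(V_{n+T}\mid\mathcal F_n)\le V_n/2+B.
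\end{gathered}\tag{12}$$

For fixed $l$ and bounded $V_n$, window lengths are thus uniformly integrable. This holds for both the algorithm and the frozen chains.

**A.4. Stability of the weights.** This section does not use (2).

LEMMA A.5. *For some $R_0$, almost surely there are infinitely many visits $n$ with $\operatorname{osc}\vartheta_n\le R_0$.*

PROOF. We construct a nonnegative Lipschitz function $U$ and constants $c_1,B_1,B_2$ with the following property. For each $l\ge1/\beta$ there is $R_0$ such that every $\theta$ with $\operatorname{osc}\theta>R_0$ has a set $\mathcal B$ of *bad* indices satisfying two conditions.

(i) If $t_j\ge0$ and $\bar t=\sum_jt_j\le1/4$, then

$$U\Big(\theta+\sum_jt_jH_j\Big)-U(\theta)\le-c_1\bar t+B_1\sum_{j\in\mathcal B}t_j+B_1\bar t^{\,2}.$$

(ii) Start the frozen chain from $x\in C$ with $V(x,\theta)\le l$. The expected number of steps of a window spent in bad subregions is at most $c_1l/(2B_1)+B_2V(x,\theta)$.

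*Wide proposals.* Take $U=v$, and call $j$ bad if $\theta_j>\min_i\theta_i+R_1$. We have $\bar u-\min_iu_i\ge c\operatorname{osc}u$. By (4), $\nabla v\cdot H_j\le-c_1$ for every index that is not bad, provided $R_0$ is large relative to $R_1$. The constant $c_1$ does not depend on $R_1$. Taylor expansion gives (i).

Let $i^*$ minimize $\theta_i$. From any point of $C$, the kernel $P_\theta$ dominates a fixed multiple of $f(\cdot\mid C\cap E_{i^*})$. We may therefore toss a coin at each visit, with a fixed success probability, so that on success the next state has this law.

Summing (10) up to the first success shows that the expected sum of $V$ over the preceding visits is at most $BV(x,\theta)$. By (9), the expected elapsed time is also at most $BV(x,\theta)$.

After the success, the law of the chain at each time is at most $Bf_\theta$. It gives the bad subregions mass at most $Be^{-R_1}$. For any $M$, the remaining bad steps of the window have mean at most $BMe^{-R_1}+E(T-M)^+$. Choose $M$ by (12), and then $R_1$, to make this at most $1$. This proves (ii).

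*Narrow proposals.* Here $S=I$ and $V=1$. Order the weights as $\theta_{(1)}\ge\dots\ge\theta_{(m)}$. For constants $0=b_1<\dots<b_m$ with gaps at least $2$, put

$$U(\theta)=\max_i(\theta_{(i)}+b_i)-\frac1m\sum_i\theta_i.$$

Let $p$ be the largest $i$ for which $\theta_{(i)}+b_i$ is within $1$ of the maximum. If $\operatorname{osc}\theta>R_0:=b_m+1$, then $p<m$ and

$$\theta_{(1)}-\theta_{(p)}\le b_p+1,\qquad\theta_{(p)}-\theta_{(p+1)}\ge b_{p+1}-b_p-1.$$

Call the $p$ largest coordinates bad. The displacement in (i) changes coordinate $i$ by $t_i-\pi_i\bar t$. It preserves the mean and the set of the $p$ largest coordinates, and the maximum in $U$ is still attained at an index at most $p$. Hence (i) holds with $c_1=\min_i\pi_i$ and $B_1=1$.

Let $A$ be the union of the bad subregions. Moves from $A$ satisfy $s_\theta\ge e^{-b_p-1}s_0$. By (P), the expected number of consecutive visits lying in $A$ is at most a constant $N_p$ determined by $b_p$.

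Excursions from $C$ begin, remain and end in $E_m$. So a visit outside $A$ is followed by one in $A$ with probability at most $Be^{-(b_{p+1}-b_p)}$. Each interval between visits is spent in one subregion and has conditional mean length at most $B$. The expected bad time is therefore at most

$$BN_p\{1+Bl\,e^{-(b_{p+1}-b_p)}\}.$$

Choosing $b_2,\dots,b_m$ successively large enough gives (ii).

*Conclusion.* Consider a window starting at $n$ with $\operatorname{osc}\vartheta_n>R_0$. Suppose first that $V_n\le l$. Choose $M$ so that $E(T;T>M)\le1$ for both the algorithm and the frozen chain. On $\{T\le M\}$, formula (3) gives

$$\vartheta_{n+T}-\vartheta_n=g_n\sum_{j=n}^{n+T-1}H(X_j)+O(g_n)+O(a_n)+o(g_n),$$

where $a_n=M(g_n-g_{n+M})$ is summable and the $O$-constants do not depend on $l$. On $\{T>M\}$, the displacement is at most $Bg_nT$. Couple the first $M$ steps with the frozen chain and apply (i) and (ii). For large $n$ this yields

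$$E\{U(\vartheta_{n+T})-U(\vartheta_n)\mid\mathcal F_n\}\le g_n(B_3V_n-c_1l/2)+Ba_n,\tag{13}$$

with $B_3$ independent of $l$. If $V_n>l$, then (13) follows directly from $E(T\mid\mathcal F_n)\le2BV_n$, after enlarging $B_3$.

Put $\Psi_n=U(\vartheta_n)+(2B_3+2)g_nV_n$. By (12) and (13), we can fix $l$ so large that

$$E(\Psi_{n+T}-\Psi_n\mid\mathcal F_n)\le-g_nV_n+Ba_n.$$

Start consecutive windows at any late visit, and stop at the first window start with $\operatorname{osc}\vartheta_n\le R_0$. Since $\Psi\ge0$, the sum of $g_nV_n$ over the window starts before stopping has finite conditional expectation. By (12), so does the sum of $g_nT$. If stopping never occurred, this last sum would dominate a tail of $\sum g_j=\infty$. Stopping therefore occurs almost surely. □

**A.5. Proof of Theorem A.1.**

*Part* (i). Fix $R$ and $l\ge1/\beta$. Start a window at the first visit after $n_0$ with $\operatorname{osc}\vartheta_n\le R$. Start each subsequent window at the first such visit at or after the end of the preceding one. For a window starting at $n$, put

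$$Z_n=g_n^{-1}\sum_{j=n}^{n+T-1}g_j\{H(X_j)-\bar H(\vartheta_j)\}.$$

We first bound the corresponding mean for a frozen chain with $\operatorname{osc}\theta\le R$. We use Kac's formula [Meyn and Tweedie (2009), Chapter 10]. For an irreducible chain with invariant probability $f_\theta$, it states that

$$f_\theta(\phi)=\int_Cf_\theta(dx)\,E_x\sum_{j<T_1}\phi(X_j)$$

for bounded $\phi$. Also, $f_\theta(\cdot\mid C)$ is invariant for the chain observed at its visits.

Consequently, the function $x\mapsto E_x\sum_{j<T_1}\{H(X_j)-\bar H(\theta)\}$ is centered under $f_\theta(\cdot\mid C)$. It is bounded by (9). By (P), the observed chain satisfies a Doeblin condition uniformly for $\operatorname{osc}\theta\le R$. The frozen mean over a window is therefore bounded by a constant $B_R$ independent of $l$.

Truncating at $T\le M$ and coupling, as in the preceding proof, gives for large $n$

$$g_n\|E(Z_n\mid\mathcal F_n)\|\le B_Rg_n+BM(g_n-g_{n+M}).\tag{14}$$

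Put $\xi_n=Z_n-E(Z_n\mid\mathcal F_n)$ at window starts and $\xi_n=0$ elsewhere. Let $\mathcal G_n$ be the history at the first window start at or after $n$. By (12) and (6), Lemma A.1 applies to each coordinate of $\xi_n$, with $\Gamma(s)=B_{R,l}\bar G(s/B_{R,l})$. Borel–Cantelli also gives $g_nT\to0$ along the windows.

Let $n$ be a visit, and let $n\le n_1\le n_2$ satisfy $\sum_{j=n_1}^{n_2}g_j\le2$. Suppose that $\operatorname{osc}\vartheta_j\le R$ throughout $[n,n_2]$. This interval is then covered by consecutive windows. Window starts are at least $l$ steps apart, so the sum of the gains at the starts in $[n_1,n_2]$ is at most $2/l+g_n$. Combining (14) with Lemma A.1, and bounding the two boundary windows by $Bg_jT$, we get

$$\Big\|\sum_{j=n_1}^{n_2}g_j\{H(X_j)-\bar H(\vartheta_j)\}\Big\|\le\frac{2B_R}{l}+o(1)\tag{15}$$

almost surely as $n\to\infty$, uniformly over such intervals. Since $l$ is arbitrary, the left side is $o(1)$.

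Let $v_0$ be the maximum of $v$ on $\{\operatorname{osc}\theta\le R_0\}$. By Lemma A.5, there are arbitrarily late visits $n$ with $v(\vartheta_n)\le v_0$. Cut the time after such a visit into stretches of total gain between $1$ and $2$. Choose $R$ so large that every stretch starting in $\{v\le v_0+1\}$ keeps $\operatorname{osc}\vartheta_j\le R$. This is possible because the displacement during a stretch is bounded.

The function $\bar H$ is Lipschitz. By (3), (15) and Gronwall's inequality, on each such stretch the weights stay within $o(1)$ of a solution of $\dot\theta=\bar H(\theta)$. By (5), $v$ does not increase along solutions. For every $\epsilon>0$, it drops by some $c_\epsilon>0$ in unit time from any point of $\{\epsilon\le v\le v_0+1\}$.

If the initial visit is late enough, induction shows that all stretches start in $\{v\le v_0+1\}$. The same estimates then give $\limsup v(\vartheta_j)\le\epsilon$ for every $\epsilon>0$. This proves (i).

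*Part* (ii). Fix an integer $R\ge\operatorname{osc}\theta_0$. It suffices to show that the event

$$\Omega_R=\{\vartheta_n\text{ converges modulo constants and }\sup_n\operatorname{osc}\vartheta_n\le R\}$$

is null. Modify the sampler so that it retains its last weights once their oscillation would exceed $R$. This changes nothing on $\Omega_R$.

Put $\theta^\dagger=(0,\dots,0,R)$. Choose a subset of $C\cap E_m$ with positive measure and diameter at most $\epsilon_1$. From any of its points, the chain remains in it with probability at least some $c_0\in(0,1)$. By (P), for any visit $n$ and any integer $s\ge1$,

$$P(X_{n+l_0+1},\dots,X_{n+l_0+s}\in E_m\mid\mathcal F_n)\ge c_R\,a(s),\tag{16}$$

where

$$a(s)=\max\{c_0^s,\ P(\sigma_{\theta^\dagger}>s)\}.$$

To obtain the second term, note that (P) gives $X_{n+l_0}$ a law dominating $c_Rf_{\theta^\dagger}(\cdot\mid C)$. The density of leaving $C$ is at least $e^{-2R}s_{\theta^\dagger}$. Finally, $Q_\theta\ge Q_{\theta^\dagger}$ whenever $\operatorname{osc}\theta\le R$.

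Let $I_i=\{n:2^{-i-1}<g_n\le2^{-i}\}$. Condition (7) fails at $\theta^\dagger$, and $a$ is nonincreasing and summable. Hence for some $\epsilon>0$, with $s_i=\lceil\epsilon2^i\rceil$,

$$\sum_i|I_i|\,a(s_i)=\infty,\qquad\sum_i2^ia(s_i)<\infty.\tag{17}$$

On $\Omega_R$, summation by parts in (1) gives

$$\operatorname{osc}\sum_{n\in I}H(X_n)=o(2^i)+o(|I|),$$

uniformly over intervals $I\subset I_i$. Recall that $\sum_jp_jH_j$ is constant only for $p=\pi$. For large $i$, it follows that $X_n\in E_1$ for at least $\pi_1|I_i|/2-B_\epsilon2^i$ indices of $I_i$, even after its last $s_i+l_0+1$ indices are discarded.

Begin a trial at each undiscarded index with $X_n\in E_1$, unless a trial is already in progress. The trial succeeds if the event in (16) occurs with $s=s_i$, and it ends as soon as the outcome is known. Each trial contains at most $l_0+2$ indices with $X_n\in E_1$. By (16) and (17), the conditional success probabilities have infinite sum on $\Omega_R$. The conditional Borel–Cantelli lemma then gives infinitely many successes almost surely on $\Omega_R$.

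Each success is a sojourn in $E_m$ of total gain at least $\epsilon/2$. By (3), it displaces the weights by at least $(\epsilon/2)\operatorname{osc}H_m-o(1)$, and $\operatorname{osc}H_m>0$. This contradicts convergence, so $P(\Omega_R)=0$. □

**A.6. Proof of Corollary 1.** By Lemma A.3 and (8), it suffices to show that $G_0(s)\asymp s^{-1-\alpha/2}$ for large $s$. Put $L=I-Q_0$ and $\Phi(s)=\langle1,e^{-sL}1\rangle$, so that $G_0=-\Phi'$. For functions $\phi$ vanishing on $C$,

$$\mathcal E(\phi):=\langle\phi,L\phi\rangle=\frac12\iint\{\phi(x)-\phi(y)\}^2\min\{\psi(x),\psi(y)\}q(x,y)\,dx\,dy.$$

For large $R$, take $\phi(x)=\min\{1,(\|x\|/R-1)^+\}$. Then $\langle\phi,\phi\rangle\asymp R^{-\alpha}$, and the finite variance of $q$ gives $\mathcal E(\phi)\le BR^{-2-\alpha}$. By positivity and Jensen's inequality,

$$\Phi(R^2)\ge\langle\phi,e^{-R^2L}\phi\rangle\ge\langle\phi,\phi\rangle e^{-R^2\mathcal E(\phi)/\langle\phi,\phi\rangle}\ge cR^{-\alpha}.$$

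For the upper bound, let $0\le\phi\le1$ vanish on $C$. Let $\tilde\phi$ be its convolution with a fixed smooth probability density of sufficiently small support. Local positivity of $q$ gives

$$\int\{\|\nabla\tilde\phi\|^2+(\phi-\tilde\phi)^2\}\psi\le B\mathcal E(\phi).$$

The function $\tilde\phi$ vanishes on $\mathbb B_r$. For a unit vector $e$ and $\rho\ge r$, Cauchy–Schwarz gives

$$\tilde\phi(\rho e)^2\le B\rho^{2+\alpha}\int_r^\infty\|\nabla\tilde\phi(te)\|^2t^{-1-\alpha}\,dt.$$

Integrate in polar coordinates over $\rho\le R$, and use $\phi\le1$ beyond $R$. For large $R$ this yields

$$\langle\phi,\phi\rangle\le BR^2\mathcal E(\phi)+BR^{-\alpha}.$$

Now take $\phi=e^{-sL}1$. Then $\langle\phi,\phi\rangle=\Phi(2s)$ and $\mathcal E(\phi)=G_0(2s)\le\Phi(s)/s$. With $R^2$ a small fixed multiple of $s$,

$$\Phi(2s)\le2^{-1-\alpha/2}\Phi(s)+Bs^{-\alpha/2}.$$

Iteration gives $\Phi(s)\le Bs^{-\alpha/2}$, so $\Phi(s)\asymp s^{-\alpha/2}$. Finally, convexity gives

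$$\frac{\Phi(s)-\Phi(Ns)}{Ns}\le G_0(s)\le\frac{2\Phi(s/2)}s.$$

Taking $N$ large and fixed completes the proof. □
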